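# A short proof of attribute-efficient learning with membership queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bshouty and Hellerstein proved that a polynomial-time membership query algorithm for a projection and embedding closed class can be made attribute-efficient, provided that a bound $r$ on the number of relevant variables is supplied. We give a short, self-contained proof of this theorem. Our algorithm is a single loop over a greedily constructed list of colorings, and it never runs the original learner on a function outside the class. If the original learner makes $Q(n,s)$ queries on targets with $n$ variables and size $s$, the new one is deterministic and makes $O(r^2Q(r^2,s)\log n)$ queries. The bound of Bshouty and Hellerstein was $O(r^8\log r\,Q(r^2,s)\log n)$.

## 1 Introduction

Suppose that we can evaluate an unknown Boolean function of $n$ variables at points of our choice, and we are told that at most $r$ of the variables affect its value. If we knew which ones, we could fix the rest and learn a function of $r$ variables. How many more queries do we need when we know only the number $r$?

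An algorithm is *$\log n$ attribute-efficient* if its number of queries is at most $\log n$ times a polynomial in the number of relevant variables and the size $s$ of the target. Blum, Hellerstein, and Littlestone [3] asked when polynomial-time learning implies attribute-efficient learning. Bshouty and Hellerstein [5] showed that, when $r$ is given, the implication holds in the membership query model for every projection and embedding closed (p.e.c.) class. From a learner making $Q(n,s)$ queries they obtained a deterministic learner making $O(r^8\log r\,Q(r^2,s)\log n)$ queries, and a randomized one making $O(r^3Q(2r^2,s)\log n)$.

Their proof colors the variables with about $r^2$ colors and merges the variables of each color. The difficulty is that merging two relevant variables may produce a function outside the class, on which the learner need not even halt. They therefore use a set of colorings of which a majority separate the relevant variables, built from the expander-based codes of Alon et al. [2]. They test each color for relevance with two copies of the learner, and interleave these tests over all colorings until most have finished. They then select a coloring with the most relevant colors, and search each of its relevant color classes with further runs of the learner.

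Later work treats special cases more simply. Damaschke [7] learns arbitrary functions of $r$ variables from a universal set, whose size is exponential in $r$. Abasi, Bshouty, and Mazzawi [1] give a short reduction with a query bound of the same form as ours. They assume that the learner is non-adaptive and that the class is closed under merging variables. The second assumption removes the difficulty above, and it fails for p.e.c. classes such as the monotone read-once formulas. Their colorings come from the perfect hash families of Bshouty [4], which rest on the codes of Porat and Rothschild [9].

In Section 3 we prove the full theorem by running the learner only on the projection of the target to the relevant variables found so far. The merged function serves only to check the answers. A failed check yields a new relevant variable. If all checks pass under a coloring that separates the relevant variables, then none is missing. One such coloring is enough, and the algorithm need not recognize it. There is no majority condition, interleaving, relevance test, or selection of a best coloring. The colorings come from a greedy rule, so no codes or finite fields are needed either.

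Several ingredients are borrowed. Blum et al. [3] introduced the method of simulating the learner on a growing set of relevant variables, checking the simulation against the target, and using binary search when they disagree. Merging by color is from [5], as is the observation that two members of the class that give the learner the same answers must be equal. Our construction combines the greedy cut algorithm of Sahni and Gonzalez [10] with weight doubling, as used for example by Chazelle and Welzl [6]. It passes from pairs to sets by the usual counting argument (see [8]), and the size it achieves was already known [4]. Our contribution is the way these ideas are combined. The proof does not depend on any cited result.

## 2 Definitions

We use the model of [5]. Logarithms are to base 2, and $[n]=\{1,\ldots,n\}$, with $[0]=\emptyset$. We identify variables with their indices, so an *assignment* is a map $a:[n]\to\{0,1\}$. For $R\subseteq[n]$, let $a^R$ be the assignment that agrees with $a$ on $R$ and is $0$ elsewhere.

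A variable $i$ is *relevant* to a Boolean function $f$ if $f$ takes different values on some two assignments that differ only at $i$. If $S$ is the set of relevant variables of $f$, then $f(a)=f(a^S)$ for all $a$.

A *projection* of $f$ fixes some of its variables, possibly all, to constants and renumbers the rest. An *embedding* of $f$ renames its variables by a one-to-one map into some $[m]$; the unused variables of $[m]$ are irrelevant. A class $C$ is *p.e.c.* if it is closed under both operations. We write $C_n$ for its members on $n$ variables.

The *size* of $f\in C$ is the least size of a representation of $f$. The model stipulates that embeddings preserve size and that projections do not increase it. It also stipulates that a representation of $f$ can be converted into one of a given embedding of $f$ in polynomial time.

A *membership query* asks for the value of the target on a chosen assignment. A deterministic algorithm *learns $C$ with $Q(n,s)$ queries* if, given $n$ and query access to any $f\in C_n$ of size at most $s$, it makes at most $Q(n,s)$ queries and outputs a representation of $f$. It is *polynomial-time* if its running time is polynomial in $n$ and $s$. The algorithm is not told $s$.

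## 3 Learning with a known bound on the number of relevant variables

Fix a p.e.c. class $C$ and a polynomial-time algorithm $\mathcal A$ that learns $C$ with $Q(n,s)$ queries. Let the target $f\in C_n$ have size $s$, and let $S$ be its set of relevant variables, where $|S|\le r$.

**Definition:** A *coloring* with $c$ colors is a map $\chi:[n]\to[c]$. It *separates* a set if it is one-to-one on that set. A list of colorings is *$r$-separating* (a perfect hash family) if every subset of $[n]$ with at most $r$ elements is separated by some coloring in the list.

An assignment $b$ to the $c$ colors induces the assignment $b\circ\chi$ to the $n$ variables. For $R\subseteq[n]$, define a function of $c$ variables by

$$f_{\chi,R}(b)=f\big((b\circ\chi)^R\big).$$

When $\chi$ separates $R$, this function is obtained from $f$ by fixing the variables outside $R$ to $0$ and renaming each $i\in R$ as $\chi(i)$. That is a projection followed by an embedding. Hence

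$$\text{if $\chi$ separates $R$, then $f_{\chi,R}$ is in $C_c$ and has size at most $s$.}\tag{1}$$

We will keep a set $R\subseteq S$ and use $\mathcal A$ to compare $f_{\chi,R}$ with $f_{\chi,S}$. Although $S$ is unknown, we can evaluate the second function, because $f_{\chi,S}(b)=f(b\circ\chi)$.

**Lemma 1** *Given $r\le n$ and an $r$-separating list of $t$ colorings with $c$ colors, we can learn $f$ in time polynomial in $n,s,c,t$, using at most*

$$2(t+r)\,Q(c,s)+r\lceil\log n\rceil+Q(r,s)$$

*membership queries.*

**Proof:** First note that an assignment $a$ known to satisfy $f(a^R)\ne f(a)$ yields a relevant variable outside $R$. Put $a_j=a^{R\cup[j]}$, so that $f(a_0)\ne f(a_n)$. Repeatedly bisect the range $0,\ldots,n$, keeping a half at whose endpoints the values of $f$ differ. After at most $\lceil\log n\rceil$ queries we have a $j$ with $f(a_{j-1})\neq f(a_j)$. These two assignments can differ only at $j$, and only if $j\notin R$. So $j\in S\setminus R$.

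The algorithm is as follows.

1. Set $R=\emptyset$.

2. Take the colorings $\chi$ in turn. If $\chi$ does not separate $R$, go on to the next coloring. Otherwise start $\mathcal A$ on $c$ variables. Whenever it asks a query $b$, put $a=b\circ\chi$ and query both $f(a^R)$ and $f(a)$.

   - If the two values agree, give that value to $\mathcal A$.
   - If they differ, abandon the run, add to $R$ a variable of $S\setminus R$ found as above, and begin again with the same $\chi$, first checking that it still separates $R$.

   When $\mathcal A$ halts, go on to the next coloring.

3. Extend $R$ arbitrarily to a set of $r$ variables. Use $\mathcal A$ to learn the projection of $f$ that fixes all other variables to $0$. Output the result, embedded back into $[n]$.

Throughout Step 2 we have $R\subseteq S$. Consider a coloring $\chi$ in the list that separates $S$. It always separates $R$, so the algorithm leaves it only after a complete run of $\mathcal A$. Every answer in that run is correct for both $f_{\chi,R}$ and $f_{\chi,S}$. By (1), both functions are in $C_c$. The output of the run therefore represents both, and they are equal. But $f_{\chi,S}$ has $|S|$ relevant variables, while $f_{\chi,R}$ has at most $|R|$. Thus $R=S$ from then on, and Step 3 outputs $f$.

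Each run in Step 2 either finishes a coloring or enlarges $R$, so there are at most $t+r$ runs. Each is all or part of a run of $\mathcal A$ on a function $f_{\chi,R}$ to which (1) applies. It therefore takes polynomial time and costs at most $2Q(c,s)$ queries to $f$. The binary searches cost at most $r\lceil\log n\rceil$ queries in total. Step 3 takes polynomial time and at most $Q(r,s)$ queries. $\Box$

We now build the list of colorings. A pair of variables *collides* under a coloring if both receive the same color.

**Greedy Construction** Let $c=r^2$ and $k=4\lceil\log n\rceil$. Give every unordered pair of distinct variables weight 1. Perform the following round $ck$ times, each time producing one coloring.

- For $j=1,\ldots,n$, give $j$ a color in $[c]$ that minimizes the total weight of the colliding pairs $\{i,j\}$ with $i<j$.
- Then double the weight of every colliding pair.

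**Lemma 2** *For $1\le r<n$, the greedy construction produces an $r$-separating list of $4r^2\lceil\log n\rceil$ colorings with $r^2$ colors, in time polynomial in $n$.*

**Proof:** Each pair $\{i,j\}$ with $i<j$ collides for exactly one of the $c$ colors available to $j$. So the best color makes at most a $1/c$ fraction of the weight of these pairs collide. Summing over $j$, a round multiplies the total weight by at most $1+1/c$. The total weight thus never exceeds

$$n^2(1+1/c)^{ck}\le n^2e^k\le(4e^4)^{\lceil\log n\rceil}<256^{\lceil\log n\rceil}=2^{2k}.$$

It follows that each pair collides in fewer than $2k$ rounds. A set of at most $r$ variables contains fewer than $c/2$ pairs, so it contains a colliding pair in fewer than $ck$ rounds. The coloring of any remaining round separates it.

The weights are integers of $O(\log n)$ bits, so the construction takes polynomial time. $\Box$

The two lemmas give the theorem.

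**Theorem 1** *Suppose that a p.e.c. class $C$ has a polynomial-time learner making at most $Q(n,s)$ membership queries, with $Q$ non-decreasing in both arguments. Then $C$ has a deterministic polynomial-time learner that, given an upper bound $r\geq 1$ on the number of relevant variables of the target, makes*

$$O\big(r^2\,Q(r^2,s)\log n\big)$$

*membership queries.*

**Proof:** If $r\ge n$, run $\mathcal A$ itself, which makes at most $Q(n,s)\le Q(r^2,s)$ queries. Otherwise apply Lemma 1 to the list from Lemma 2, with $c=r^2$ and $t=4r^2\lceil\log n\rceil$. $\Box$

Since $\mathcal A$ runs in polynomial time, $Q$ may be taken to be a polynomial. The new learner is then $\log n$ attribute-efficient whenever $r$ is polynomially bounded in the true number of relevant variables. Theorem 1 implies both the randomized and the deterministic theorem of [5] (Theorems 1 and 2 there).

The p.e.c. hypothesis appears in the abstract of [5] and in the lemma from which its deterministic theorem is derived, though the statement of that theorem does not repeat it. It cannot be dropped. Let $r=\lfloor\log n\rfloor$, and let $C_n$ consist of the $2^r$ conjunctions containing one literal for each of the first $r$ variables. This class is learnable in polynomial time with $Q(n,s)=n$ queries. No assignment satisfies two of its members, however, so $2^r-1=\Omega(n)$ queries are necessary even when $r$ is known.
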